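# Shattered Sets Determine the Regret of Comparative Learning up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparative learner receives labels from a source class $\mathcal S$ and must predict almost as well as the best member of a benchmark class $\mathcal B$. The known parameters of such a pair decide whether this is possible, but they do not determine how much it costs. Let $W_n$ be the largest Rademacher width of $\mathcal B$ on a set of at most $n$ points that $\mathcal S$ shatters. We prove that, for all partial binary classes and every $n$, the minimax leave-one-out regret lies between $W_n/2$ and $W_n$. Both constants are optimal. For i.i.d. data, under a mild padding condition, the minimax excess risk on unseen points is $\Theta(W_n/n)$. The same quantity bounds the ordinary excess risk from above, in expectation and, up to logarithms, with high probability.

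The proof is a density inequality for two classes that contains the one-inclusion theorem of Haussler, Littlestone and Warmuth. It also shows that one predictor attains these bounds for a whole chain of source classes, and it gives tight bounds when the source is only approximately correct.

**Keywords:** comparative learning, one-inclusion graphs, Rademacher complexity, minimax regret

## 1. Introduction

Learning theory has two classical guarantees for a binary class of VC dimension $d$. If the class contains the labeling rule, the optimal error from $n$ examples is of order $d/n$. If nothing is known about the labels, the optimal excess error is of order $\sqrt{d/n}$. Both guarantees have sharp forms in the leave-one-out model, where each label is predicted from the others. In the realizable case, the number of mistakes is between $d/2$ and $d$ (Haussler et al., 1994). In the agnostic case, the regret is a Rademacher average (Dughmi et al., 2025).

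Prior knowledge often lies between these extremes. In distillation, for instance, the labels come from a large model of known type, while the goal is to match a small one. Hu and Peale (2023) formalized this situation as *comparative learning* and proved that learnability is decided by the mutual VC dimension. Ashkezari and Urner (2025) gave sufficient conditions for fast and for slow rates, and left the characterization of the rates open. When the source contains all functions, the problem becomes agnostic learning with deterministic labels. Bounds for that case are known in terms of VC dimension and diameter (Ben-David and Urner, 2014; Bousquet and Zhivotovskiy, 2021; Ben-David et al., 2026).

In this work we determine the leave-one-out regret of every pair of binary classes at every sample size, within a factor of two. An adversary can always choose a set that the source shatters and label it by coin flips. We show that this strategy achieves at least half of the optimal regret. Thus, up to that factor, *knowledge about the labels matters only through the sets it leaves shattered.*

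We use one-inclusion graphs in which each vertex is credited with its distance to the benchmark, as in Long (1999) and Asilis et al. (2024). The closest earlier inequality is due to Mathiasen et al. (2026). They bound induced edge counts by approximation errors and projected Rademacher widths, and thereby obtain the optimal agnostic PAC learner for a single class. The new feature of our inequality is that widths are evaluated only on sets shattered by the family of possible labelings. Its proof adds a convexity step to the induction of Haussler et al. (1994).

**Overview and Summary of Contributions**

- In Section 3 we introduce the *shattered width* $W_n(\mathcal S,\mathcal B)$ and prove that the minimax regret lies in $[W_n/2,W_n]$ (Theorem 4).
- We show that one predictor attains the upper bound simultaneously for every member of a chain of sources (Lemma 8). We use this to determine the regret under corrupted labels up to a universal constant (Theorem 9).
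- In Section 4 we characterize the i.i.d. excess risk on unseen points within a factor $2e$ (Theorem 10). We also extend the optimal first-order agnostic bound, in expectation, to pairs of classes (Corollary 11).
- For the ordinary excess risk, the width gives an upper bound without logarithms, separates fast from slow rates (Theorem 13), and yields a PAC bound (Theorem 15). It is not always tight for this risk, because a learner can gain on the benchmark by memorizing its sample. We prove that no quantity depending on the source only through its shattered sets can be tight there (Proposition 14).

## 2. Formal Setup

The domain $\mathcal X$ is countable and the labels are $\pm1$. A *partial class* is a nonempty subset of $\{-1,+1,\star\}^{\mathcal X}$. It is *total* if the symbol $\star$ does not occur. The loss is $\ell(h,x,y)=\mathbb 1[h(x)\ne y]$, so $\star$ is always a mistake. We write $\mathcal L_P(h)$ for the expected loss and $\operatorname{opt}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P(h)$. Learners output total classifiers and may be randomized.

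A family $F\subseteq\{\pm1\}^m$ *shatters* $U\subseteq[m]$ if its projection on $U$ is $\{\pm1\}^U$. For a sequence $x=(x_1,\dots,x_m)$, let $\mathcal H|_x\subseteq\{\pm1\}^m$ be the set of $\star$-free patterns of $\mathcal H$ on $x$. A class shatters a set of points if it realizes every such pattern on it.

The letters $C,c$ denote positive universal constants, and $\sigma_i$ denotes independent uniform signs. The notation $\tilde O$ hides logarithmic factors.

### 2.1. The Comparative Learning Framework

Fix partial classes $\mathcal S$ (the source) and $\mathcal B$ (the benchmark). A distribution is *realizable* if $\operatorname{opt}_P(\mathcal S)=0$. A finite sample from such a distribution is almost surely consistent with some $s\in\mathcal S$.

A *leave-one-out predictor* for $x=(x_1,\dots,x_m)$ receives an index $i$ and the labels $(v_j)_{j\ne i}$, and guesses $v_i$. Its *regret* on $v\in\{\pm1\}^m$ is

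$$\sum_{i=1}^m\Pr[\text{the guess for } v_i \text{ is wrong}]-\phi(v),\qquad\text{where }\ \phi(v)=\min_{b\in\mathcal B}\sum_{i=1}^m\ell(b,x_i,v_i).$$

**Definition 1 (Regret and excess risk)** *The* minimax regret $\mathrm{Reg}_n(\mathcal S,\mathcal B)$ *is the least $r\ge0$ such that every sequence $x$ of length at most $n$ has a predictor with regret at most $r$ on all $v\in\mathcal S|_x$.*

*For a sample $Z\sim P^n$ and an independent example $(x,y)\sim P$, the* ordinary *and* off-sample *minimax excess risks are*

$$R_n=\inf_{\mathcal A}\sup_{P,b}\ \mathbb E\big[\ell(\mathcal A(Z),x,y)-\ell(b,x,y)\big],$$

$$R^{\rm off}_n=\inf_{\mathcal A}\sup_{P,b}\ \mathbb E\big[\big(\ell(\mathcal A(Z),x,y)-\ell(b,x,y)\big)\,\mathbb 1[x\text{ does not occur in }Z]\big].$$

*Here $P$ ranges over realizable distributions and $b$ over $\mathcal B$.*

Off-sample error is the off-training-set error of Wolpert (1996). In our setting it amounts to letting the benchmark memorize the training sample too.

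Some lower bounds need a place to put spare probability mass. A *neutral point* is a point to which all members of $\mathcal S\cup\mathcal B$ assign the same label in $\{\pm1\}$. Adding one changes none of the combinatorial parameters below. No upper bound assumes one.

**Definition 2 (Hu and Peale, 2023; Ashkezari and Urner, 2025)** *The* mutual VC dimension $d=\mathrm{vc}(\mathcal S,\mathcal B)$ *is the supremum of the sizes of sets shattered by both classes. The* mutual VC-diameter $D=\mathrm{vcdiam}(\mathcal S,\mathcal B)$ *is the supremum of the sizes of sets that $\mathcal S$ shatters and on which two members of $\mathcal B$ are everywhere defined and opposite.*

For $d\ge2$ and fixed confidence, Hu and Peale (2023) place the PAC sample complexity between $\Omega(d/\epsilon)$ and $\tilde O(d/\epsilon^2)$. Ashkezari and Urner (2025) show that it is $\Omega(1/\epsilon^2)$ when $D=\infty$.

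## 3. Leave-One-Out Comparative Learning

Give a hypothesis the score $+1$ for a correct label and $-1$ otherwise:

$$\chi(b,x,y)=1-2\ell(b,x,y).$$

**Definition 3 (Shattered width)** *The* width *of $\mathcal B$ on a finite indexed collection of points $(x_i)_{i\in U}$ is*

$$w(U)=\mathbb E_\sigma\max_{b\in\mathcal B}\sum_{i\in U}\chi(b,x_i,\sigma_i).$$

*The* shattered width *of the pair is*

$$W_n=W_n(\mathcal S,\mathcal B)=\max\{w(U):\ U\subseteq\mathcal X\text{ is shattered by }\mathcal S,\ |U|\le n\}.$$

For total $\mathcal B$, the width is the usual unnormalized Rademacher average $\mathbb E\max_b\sum_i\sigma_ib(x_i)$. For partial $\mathcal B$ it can be negative. The empty set ensures that $W_n\ge0$.

**Theorem 4** *For all partial binary classes $\mathcal S,\mathcal B$ and all $n$,*

$$\tfrac12\,W_n(\mathcal S,\mathcal B)\ \le\ \mathrm{Reg}_n(\mathcal S,\mathcal B)\ \le\ W_n(\mathcal S,\mathcal B).$$

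*Regret at most $\lceil W_n\rceil$ is achieved by a deterministic predictor.*

When $\mathcal S=\mathcal B$ we have $W_n=\min\{d,n\}$, and this is the theorem of Haussler et al. (1994). Example 1 in Appendix B shows that neither constant can be improved. Example 2 shows that $d$ and $D$ together do not determine the regret. The theorem follows from Lemmas 5 and 8 below.

**Lemma 5** $\mathrm{Reg}_n\ge W_n/2$.

**Proof** Let $x$ list a shattered set $U$ with $|U|\le n$, and let $v$ be uniform on $\{\pm1\}^U$. Every predictor makes $|U|/2$ mistakes in expectation, whereas $\mathbb E\,\phi(v)=(|U|-w(U))/2$. ∎

### A density inequality for two classes

For $F\subseteq\{\pm1\}^m$, let $e(F)$ be the number of unordered pairs in $F$ that differ in exactly one coordinate. These pairs are the edges of the *one-inclusion graph* of $F$. For $m\ge1$ put

$$F_y=\{u\in\{\pm1\}^{m-1}:(u,y)\in F\},\qquad F_\cup=F_+\cup F_-,\qquad F_\cap=F_+\cap F_-.$$

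We use the family of order-shattered sets (Anstee et al., 2002), which underlies the counting bound of Pajor (1985).

**Definition 6** *For $m=0$, let $\mathrm{sh}(F)=\{\emptyset\}$ if $F\ne\emptyset$, and let $\mathrm{sh}(\emptyset)=\emptyset$. For $m\ge1$, let*

$$\mathrm{sh}(F)=\mathrm{sh}(F_\cup)\ \cup\ \{U\cup\{m\}:U\in\mathrm{sh}(F_\cap)\}.$$

Three properties follow by induction on $m$.

1. $|\mathrm{sh}(F)|=|F|$, because $|F_\cup|+|F_\cap|=|F|$.
2. Every member of $\mathrm{sh}(F)$ is shattered by $F$.
3. If $G\subseteq F$, then $\mathrm{sh}(G)\subseteq\mathrm{sh}(F)$.

**Lemma 7 (Density inequality)** *For every sequence $x$ of length $m$, every partial class $\mathcal B$, and every $F\subseteq\{\pm1\}^m$,*

$$e(F)\ \le\ \sum_{v\in F}\phi(v)+\sum_{U\in\mathrm{sh}(F)}w(U).$$

**Proof** Keeping one hypothesis for each behavior on $x$, we may assume that $\mathcal B$ is finite. Write $\ell_i(b,y)=\ell(b,x_i,y)$ and $\chi_i=1-2\ell_i$. We prove a stronger statement that allows an arbitrary offset $a:\mathcal B\to\mathbb R$. Define

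$$\Psi_m(F,a)=e(F)+\sum_{v\in F}\max_b\Big[a(b)-\sum_{i\le m}\ell_i(b,v_i)\Big].$$

We claim that

$$\Psi_m(F,a)\le\sum_{U\in\mathrm{sh}(F)}\mathbb E_\sigma\max_b\Big[a(b)+\sum_{i\in U}\chi_i(b,\sigma_i)\Big].\tag{1}$$

The lemma is the case $a=0$. For $m=0$, the two sides of (1) are equal. Now let $m\ge1$.

*Edges.* There are exactly $|F_\cap|$ edges in direction $m$. An edge of $F_+$ or of $F_-$ is an edge of $F_\cup$, and an edge of both is also an edge of $F_\cap$. Hence

$$e(F)\le e(F_\cup)+e(F_\cap)+|F_\cap|.\tag{2}$$

*Vertices.* For $u\in F_\cup$, put $g_u(b)=a(b)-\sum_{i<m}\ell_i(b,u_i)$. If $u\notin F_\cap$, it has one extension in $F$. Since $\ell_m\ge0$, that extension contributes at most $\max_bg_u(b)$.

If $u\in F_\cap$, combine its two extensions with one unit of the term $|F_\cap|$ in (2). By convexity of the maximum,

$$\begin{aligned}
1+\sum_{y=\pm1}\max_b\big[g_u(b)-\ell_m(b,y)\big]
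&=\sum_{y=\pm1}\max_b\big[g_u(b)+\tfrac12\chi_m(b,y)\big]\\
&\le\sum_{y=\pm1}\Big(\tfrac12\max_bg_u(b)+\tfrac12\max_b\big[g_u(b)+\chi_m(b,y)\big]\Big)\\
&=\max_bg_u(b)+\mathbb E_{\sigma_m}\max_b\big[g_u(b)+\chi_m(b,\sigma_m)\big].
\end{aligned}$$

Summing over $u$ gives

$$\Psi_m(F,a)\le\Psi_{m-1}(F_\cup,a)+\mathbb E_{\sigma_m}\Psi_{m-1}\big(F_\cap,\ a+\chi_m(\cdot,\sigma_m)\big).$$

Apply the induction hypothesis to both terms. The first yields the summands of (1) with $m\notin U$, and the second yields those with $m\in U$. ∎

### From density to prediction

Property 3 lets us treat a chain of families at no additional cost.

**Lemma 8** *Fix $x$ and a chain $F_0\subseteq\dots\subseteq F_K\subseteq\{\pm1\}^m$. For nonempty $F_k$, let $\omega_k$ be the largest width $w(U)$ of a set $U\subseteq[m]$ shattered by $F_k$. There is a single predictor whose regret on $v$ is at most $\omega_k$, for every $k$ and every $v\in F_k$. There is also a deterministic predictor with $\lceil\omega_k\rceil$ in place of $\omega_k$.*

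**Proof** Discard the empty members of the chain. The numbers $\omega_k$ are then nonnegative and nondecreasing. Let $k(v)$ be the least $k$ with $v\in F_k$, and give $v$ the capacity $\kappa(v)=\phi(v)+\omega_{k(v)}$.

Take any $G\subseteq F_K$, and put $G_k=G\cap F_k$ and $G_{-1}=\emptyset$. By Properties 1–3, the family $\mathrm{sh}(G_k)\setminus\mathrm{sh}(G_{k-1})$ has exactly $|G_k\setminus G_{k-1}|$ members, and each has width at most $\omega_k$. Lemma 7 therefore gives

$$e(G)\le\sum_{v\in G}\phi(v)+\sum_k|G_k\setminus G_{k-1}|\,\omega_k=\sum_{v\in G}\kappa(v).$$

By the orientation criterion (Fact A in Appendix A), each edge $\{v,v'\}$ of $F_K$ can be divided into nonnegative shares $p_v+p_{v'}=1$ so that the shares received by any vertex $v$ total at most $\kappa(v)$.

The predictor works as follows. If the visible labels have one completion in $F_K$, it predicts according to that completion. If they have two completions $v,v'$, it predicts $v'_i$ with probability $p_v$ and $v_i$ otherwise. If they have none, it predicts $+1$.

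When the truth is $v$, the expected number of mistakes is the total share of $v$. This is at most $\phi(v)+\omega_{k(v)}$. If the capacities are rounded up, the shares can be taken in $\{0,1\}$. ∎

The chain consisting only of $\mathcal S|_x$ gives the upper bound in Theorem 4, since an index set shattered by $\mathcal S|_x$ corresponds to distinct points shattered by $\mathcal S$. More generally, for sources $\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$, one predictor has regret at most $W_n(\mathcal S_k,\mathcal B)$ on every $\mathcal S_k$. There is no model selection penalty.

### Corrupted labels

We now remove the assumption that the source is exactly correct. Let $\mathrm{Rad}_k(\mathcal B)$ be the largest width of $\mathcal B$ on a sequence of at most $k$ points, with repetitions allowed.

**Theorem 9** *For every sequence $x$ of length $m\le n$, there is a predictor whose regret on every $v\in\{\pm1\}^m$ is at most*

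$$8\,W_n(\mathcal S,\mathcal B)+7\,\mathrm{Rad}_k(\mathcal B),\qquad\text{where }\ k=\min_{s\in\mathcal S}\sum_i\ell(s,x_i,v_i).$$

*Conversely, even if a bound $k\le n$ on the number of source mistakes is known, the minimax regret is at least $\frac12\max\{W_n,\mathrm{Rad}_k(\mathcal B)\}$.*

**Proof** The lower bound follows from the argument of Lemma 5, since every labeling of at most $k$ points is allowed.

For the upper bound, apply Lemma 8 with $F_k$ the set of labelings on which some source makes at most $k$ mistakes. It suffices to bound $w(U)$ for a set $U$ shattered by $F_k$. For $k=0$ we have $w(U)\le W_n$, so let $k\ge1$.

*Splitting the width.* Let $b_\sigma$ attain the maximum in the definition of $w(U)$. Put $\alpha_i=\mathbb E\,\chi(b_\sigma,x_i,\sigma_i)$ and $\alpha(T)=\sum_{i\in T}\alpha_i$. Then

$$\alpha(U)=w(U),\qquad \alpha(T)\le w(T)\ \text{ for every }T\subseteq U.$$

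Let $H$ index the $k$ largest positive values $\alpha_i$, or all positive values if there are fewer than $k$. Let $V$ index the remaining positive values. Then $w(U)\le\alpha(H)+\alpha(V)$ and $\alpha(H)\le\mathrm{Rad}_k(\mathcal B)$. If $V$ is empty, we are done. Otherwise,

$$0<\alpha_i\le\tau:=\mathrm{Rad}_k(\mathcal B)/k\qquad\text{for all }i\in V.$$

*Finding shattered subsets.* Every labeling of $V$ is within $k$ mistakes of some source. A uniformly random subset $A\subseteq V$ avoids those mistakes with probability at least $2^{-k}$. Averaging over labelings gives

$$\mathbb E_A\Big[2^{-|A|}\,\big|\mathcal S|_{x_A}\big|\Big]\ge2^{-k}.$$

Let $T$ be a uniformly random subset of $A$. By Properties 1 and 2, $T$ is shattered by $\mathcal S$ with probability at least $2^{-k}$. On that event, $\alpha(T)\le W_n$.

The set $T$ contains each element of $V$ independently with probability $1/4$. Since $1-e^{-t}\ge t/2$ on $[0,1]$,

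$$2^{-k}e^{-W_n/\tau}\le\mathbb E\,e^{-\alpha(T)/\tau}=\prod_{i\in V}\Big(1-\frac{1-e^{-\alpha_i/\tau}}4\Big)\le e^{-\alpha(V)/(8\tau)}.$$

Thus $\alpha(V)\le8W_n+8k\tau\ln2\le8W_n+6\,\mathrm{Rad}_k(\mathcal B)$. Adding $\alpha(H)$ completes the proof. ∎

## 4. Comparative Learning from Random Samples

### 4.1. Expected excess risk

Fix a predictor from Theorem 4 for each finite subset of $\mathcal X$, and define a learner $\mathcal A^*$ as follows. If the test point occurs in the training sample, repeat its label. Otherwise, collect the instances that occur exactly once among the training and test points, and apply the predictor for that set. This learner ignores the order of its sample.

Let $z_1,\dots,z_t$ be consistent with a source, and let $Z^{-i}$ omit $z_i=(x_i,y_i)$. For every $b\in\mathcal B$, Theorem 4 gives

$$\sum_{i:\ x_i\text{ occurs once}}\big(\mathbb E\,\ell(\mathcal A^*(Z^{-i}),z_i)-\ell(b,z_i)\big)\le W_t.\tag{3}$$

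The learner is correct on repeated instances, so (3) also holds with the sum over all $i$. The deterministic version of $\mathcal A^*$ satisfies both statements with $\lceil W_t\rceil$.

**Theorem 10** *For all partial binary classes and all $n\ge1$, both $R_{n-1}$ and $R^{\rm off}_{n-1}$ are at most $W_n/n$. If there is a neutral point, then*

$$\frac1{2e}\cdot\frac{W_n}n\ \le\ R^{\rm off}_{n-1}\ \le\ \frac{W_n}n.$$

**Proof** The upper bounds follow from (3) and the exchangeability of $n$ i.i.d. examples.

For the lower bound, let $U$ attain $W_n$. Put mass $1/n$ on each point of $U$ and the remaining mass on the neutral point. Label $U$ by uniform signs $\sigma$, and compare the learner with the maximizer $b_\sigma$.

Each point of $U$ is absent from the training sample with probability $(1-1/n)^{n-1}\ge1/e$, independently of $\sigma$. On an absent point, the learner errs with probability $1/2$. The neutral point contributes nonnegatively. Averaged over $\sigma$, the off-sample excess is therefore at least

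$$\frac1n\Big(1-\frac1n\Big)^{n-1}\sum_{x\in U}\Big(\frac12-\mathbb E\,\ell(b_\sigma,x,\sigma_x)\Big)\ge\frac{w(U)}{2en}.\qquad∎$$

Theorem 9 gives a guarantee that needs no realizability assumption.

**Corollary 11** *Let $\mathcal B$ be total with finite VC dimension. There is a learner using $n-1$ examples such that, for every distribution $P$,*

$$\mathbb E\,\mathcal L_P(\hat h)\le\operatorname{opt}_P(\mathcal B)+\frac{8W_n(\mathcal S,\mathcal B)}n+C\sqrt{\frac{\mathrm{vc}(\mathcal B)\operatorname{opt}_P(\mathcal S)}n}.$$

**Proof** Insert the test point at a uniformly random position and use the predictor of Theorem 9. For the resulting i.i.d. sequence, $\mathbb E\,\phi(v)\le n\operatorname{opt}_P(\mathcal B)$ and $\mathbb E\,k\le n\operatorname{opt}_P(\mathcal S)$. Now apply Fact B and Jensen's inequality. ∎

For $\mathcal S=\mathcal B$, the excess is $O\big(d/n+\sqrt{d\operatorname{opt}_P(\mathcal B)/n}\big)$. This is the in-expectation form of the optimal bound of Mathiasen et al. (2026). Corollary 11 replaces the benchmark's error under the square root by the error of any chosen source class.

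### 4.2. Fast and slow rates

We next compare the width with the mutual VC-diameter.

**Lemma 12** *For all partial binary classes, $\sqrt{\min\{D,n\}/2}\le W_n\le2D$.*

**Proof** On a shattered set of $k$ points where two benchmarks are opposite, the width is at least $\mathbb E|\sum_{i\le k}\sigma_i|\ge\sqrt{k/2}$. This proves the lower bound.

For the upper bound, let $U$ be shattered and let $b_\sigma$ attain the maximum in $w(U)$. Put $q_i^y=\Pr[b_\sigma(x_i)=\sigma_i=y]\le1/2$. Since $(1-2q_i^+)(1-2q_i^-)\ge0$,

$$w(U)=\sum_{i\in U}(2q_i^++2q_i^--1)\le4\sum_{i\in U}q_i^+q_i^-.$$

Take an independent copy $\sigma'$ of $\sigma$. The expected number of points of $U$ on which $b_\sigma$ and $b_{\sigma'}$ are defined and opposite is at least $2\sum_iq_i^+q_i^-$. Those points form a shattered set, so there are at most $D$ of them. ∎

**Theorem 13** *For all partial binary classes and all $n\ge1$:*

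1. *$R_n\le2D/(n+1)$. If $d\ge2$, then $R_n\ge1/(2e(n+1))$.*
2. *If $D=\infty$, then $R_n\ge1/(64\sqrt n)$.*
3. *If $\mathcal B$ is total, then $R_n\le C\sqrt{d\min\{n,\mathrm{vc}(\mathcal S)\}}\,/\,n$.*
4. *If there is a neutral point and $D\ge128$, then $R_n\ge c\,W_n^{1/3}/n$.*

**Proof** The upper bound in Part 1 combines Theorem 10 with Lemma 12. For its lower bound, put masses $1/(n+1)$ and $n/(n+1)$ on a mutually shattered pair and label the pair at random. The benchmark has zero error, and the lighter point is unseen with probability at least $1/e$.

For Part 3, on any set shattered by $\mathcal S$, the VC dimension of $\mathcal B$ is at most $d$. Apply Fact B and Theorem 10.

Parts 2 and 4 follow from Lemma 16 in Appendix C, with independent labels on a set witnessing $D$. Take $m=n$ for Part 2. For Part 4, take $m=\min\{n,(D/128)^{2/3}\}$ and use $W_n\le\min\{n,2D\}$. ∎

In particular, for a total benchmark with $2\le d<\infty$, the rate is exactly $\Theta(1/n)$ if $D<\infty$ and exactly $\Theta(1/\sqrt n)$ otherwise. The sufficient condition of Ashkezari and Urner (2025) for slow rates is therefore also necessary, and by Part 1 this remains true for partial benchmarks. Part 3 says that the cost of matching a small student on the labels of a large teacher is at most the geometric mean of their dimensions.

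The ordinary risk can be polynomially smaller than $W_n/n$. For deterministic labels this is already visible in the bound of Ben-David et al. (2026), which grows with the cube root of the diameter. The next result shows that shattered sets cannot tell when such a gain is available. Its proof is in Appendix C.

**Proposition 14** *For every $n\ge2$, there are a benchmark $\mathcal B$ and sources $\mathcal S_1,\mathcal S_2$ with a common neutral point such that the two sources shatter exactly the same sets, but*

$$R_n(\mathcal S_1,\mathcal B)\ge\frac1{64\sqrt n},\qquad R_n(\mathcal S_2,\mathcal B)\le\frac{C(n\ln n)^{1/3}}n.$$

### 4.3. High-probability bounds

The excess loss of an improper learner can be negative. Markov's inequality therefore does not turn Theorem 10 into a PAC bound, and a separate argument is needed.

**Theorem 15** *For all partial binary classes, all $n\ge1$ and all $\delta\in(0,1)$, there is a learner using $3n$ examples with the following guarantee. For every realizable $P$, with probability at least $1-\delta$,*

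$$\mathcal L_P(\hat h)-\operatorname{opt}_P(\mathcal B)\le\frac{2W_{2n}}n+\tilde O\left(\frac{\sqrt{\min\{D,n\}\ln(2/\delta)}+\ln(2/\delta)}n\right),$$

*where the hidden factors are polylogarithmic in $n$.*

By Lemma 12, the bound is $\tilde O((W_{2n}+1)/n)$ at fixed confidence. The proof in Appendix C first finds a classifier that either beats a near-optimal benchmark or has nearly the same mistakes. It then runs $\mathcal A^*$ on a slightly reweighted sample, which makes deviations from that classifier costly and controls the variance.

## 5. Conclusion

Within a factor of two, the leave-one-out regret of comparative learning is the regret of the hardest cube that the source contains. This principle covers the realizable and agnostic extremes, all binary pairs in between, and sources that are only approximately correct.

Three questions remain open here. The first is whether the principle extends to more than two labels. The second is whether the logarithms in Theorem 15 can be removed. The third is the exact order of the ordinary risk for every pair and sample size. By Proposition 14, that requires information about the source beyond its shattered sets.

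## Appendix A. Background Results

**Fact A (Orientation; Hakimi, 1965).** Let a finite graph have vertex capacities $\kappa(v)\ge0$. Suppose that every vertex set $G$ spans at most $\sum_{v\in G}\kappa(v)$ edges. Then each edge can be divided between its endpoints so that every vertex receives at most its capacity. If the capacities are integers, each edge can be assigned whole.

To see this, apply max-flow min-cut to the network that sends one unit to each edge, lets it pass to either endpoint, and lets vertex $v$ absorb at most $\kappa(v)$.

**Fact B (Rademacher estimates).** A total class of VC dimension $v$ has width at most $C\sqrt{vk}$ on any sequence of $k$ points. This follows from Dudley's entropy integral and the packing bound of Haussler (1995). Also, $\mathbb E|\sum_{i\le k}\sigma_i|\ge\sqrt{k/2}$ (Szarek, 1976).

**Fact C (Compression; Alon et al., 2021).** A partial class of VC dimension at most $v$ has a sample compression scheme of size $\tilde O((v+1)\log(2n))$ on samples of size at most $n$. That is, every realizable sample is correctly labeled by a classifier that a fixed map reconstructs from at most that many of its examples and additional bits. Undefined values of this classifier may be set to $+1$.

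## Appendix B. Examples

**Example 1 (Both constants in Theorem 4 are optimal).** Let $\mathcal S=\mathcal B$ consist of all functions on $d$ points. For $n\ge d$ we have $W_n=d$. Memorizing repeated points and guessing elsewhere gives regret at most $d/2$.

Now let $\mathcal S=\mathcal B=F$ consist of the vectors in $\{\pm1\}^n$ with at most $d$ positive entries. Again $W_n=d$. Each edge forces mistake probabilities summing to one at its endpoints, so the regret is at least $e(F)/|F|$. This ratio is the average number of positive entries in $F$, which tends to $d$ as $n\to\infty$.

**Example 2 ($d$ and $D$ do not determine the regret).** Let $\mathcal X=\mathbb N$ and $1\le d\le V\le n$. Let $\mathcal S$ contain the functions with at most $V-1$ sign changes. It shatters exactly the sets of size at most $V$.

Let $\mathcal B_1$ contain the functions with at most $d-1$ sign changes. Let $\mathcal B_2$ contain the functions that are arbitrary on $d-1$ fixed points and constant elsewhere. Both pairs have mutual VC dimension $d$ and mutual VC-diameter $V$.

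Split $V$ points into $d$ consecutive blocks of nearly equal size. The class $\mathcal B_1$ can choose a sign for each block, so Fact B and Theorem 4 give $\mathrm{Reg}_n(\mathcal S,\mathcal B_1)=\Theta(\sqrt{dV})$. For $\mathcal B_2$, the shattered width is between $\max\{d,\sqrt{V/2}\}$ and $d-1+\sqrt V$. Hence $\mathrm{Reg}_n(\mathcal S,\mathcal B_2)=\Theta(d+\sqrt V)$.

## Appendix C. Full Proofs

The first lemma is the biased-coin argument of Ben-David and Urner (2014), stated for expected risk and limited independence.

**Lemma 16** *Let $1\le m\le n$ be real, and assume a neutral point if $m<n$. Let $U$ be a finite set with $|U|\ge128m^{3/2}$ on which $b_+,b_-\in\mathcal B$ are defined and opposite. Let $\frac1{8\sqrt m}\le\gamma\le\frac1{4\sqrt m}$. Suppose that, for each $\theta\in\{\pm1\}$, there is a random $s\in\mathcal S$ defined on $U$ such that the signs $s(x)b_+(x)$, $x\in U$, are $(n+1)$-wise independent with mean $\theta\gamma$. Then $R_n\ge\sqrt m/(64n)$.*

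**Proof** Draw $\theta$ uniformly and then draw $s$. Spread mass $m/n$ uniformly over $U$, and put the rest on the neutral point. Compare the learner with $b_\theta$.

The training sample contains at most $m$ distinct points of $U$ in expectation. The relative entropy between its laws under $\theta=+1$ and $\theta=-1$ is therefore at most

$$m\gamma\ln\frac{1+\gamma}{1-\gamma}\le3m\gamma^2\le\frac3{16}.$$

By Pinsker's inequality, the learner's prediction at a uniform $x\in U$ differs from $b_\theta(x)$ with probability at least $1/4$.

If $x$ is unseen, its label is independent of the training labels given $\theta$ and the instances. Disagreeing with $b_\theta(x)$ then costs $\gamma$ in expectation. The point $x$ is seen with probability at most $m/|U|$, and the excess loss is always at least $-1$. The neutral point contributes nonnegatively. Hence

$$R_n\ge\frac mn\Big(\frac\gamma4-\frac{2m}{|U|}\Big)\ge\frac{\sqrt m}{64n}.\qquad∎$$

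**Proof of Proposition 14** Choose a prime $q\ge128n^{3/2}$ with $q=O(n^{3/2})$, and let $\mathcal X=\mathbb F_q\cup\{x_0\}$. Every hypothesis below labels $x_0$ by $+1$. Let $\mathcal B$ consist of the two functions that are constant on $\mathbb F_q$.

*The hard source.* Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For each polynomial $f$ of degree at most $n$ and each $\tau\in\{0,\dots,q\}$, let $\mathcal S_1$ contain the function that is positive at $x\in\mathbb F_q$ exactly when $f(x)<\tau$.

A uniform $f$ gives $(n+1)$-wise independent labels with mean $2\tau/q-1$. These means are symmetric about zero and spaced by $2/q$, so one of them lies in the range required by Lemma 16 with $m=n$. This proves the lower bound. Moreover,

$$K:=\mathrm{vc}(\mathcal S_1)\le\log_2|\mathcal S_1|=O(n\ln n).$$

*The easy source.* For each set $U$ shattered by $\mathcal S_1$, let $\mathcal S_2$ contain all labelings of $U$, with the value $\star$ on $\mathbb F_q\setminus U$. The two sources shatter the same sets. A distribution realizable by $\mathcal S_2$ has at most $K$ support points in $\mathbb F_q$.

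Put $m=\lfloor n/2\rfloor$. The learner takes the majority label among those of the first $m$ examples that lie in $\mathbb F_q$. It outputs the corresponding member of $\mathcal B$, corrected on the next $m$ examples.

Let $u_+$ and $u_-$ be the masses of the two labels in $\mathbb F_q$. By symmetry assume $u_+\ge u_-$, and count a tied vote as wrong. Put $u=u_++u_-$ and $\Delta=u_+-u_-$. The case $u=0$ is trivial. The Chernoff bound shows that the vote is wrong with probability at most

$$\big(1-(\sqrt{u_+}-\sqrt{u_-})^2\big)^m\le e^{-m\Delta^2/(2u)}.$$

The second group of examples is independent of the vote. The expected mass of label $y$ that it reveals is

$$\sum_xp_x\big(1-(1-p_x)^m\big)\ge\sum_x\frac{mp_x^2}{1+mp_x}\ge\frac{mu_y^2}{K+mu_y}\ge\frac{mu_-^2}{K+mu_-}.$$

The sums run over the support points in $\mathbb F_q$ with label $y$, and the middle step is Cauchy–Schwarz. Thus the expected excess is at most

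$$\Delta e^{-m\Delta^2/(2u)}-\frac{mu_-^2}{K+mu_-}.$$

If $u_-\le u/4$, this is at most $ue^{-mu/8}\le3/m$. Otherwise, with $M=mu$, it is at most

$$\frac1m\Big(\sqrt M-\frac{M^2}{16(K+M)}\Big)\le\frac{CK^{1/3}}m.\qquad∎$$

**Proof of Theorem 15** Fix $b\in\mathcal B$ with $\mathcal L_P(b)\le\operatorname{opt}_P(\mathcal B)+1/n$, and put $L=\ln(2n/\delta)$. Write $Pg$ for the expectation of a function $g$ under $P$. We allow total failure probability $4\delta$ and rescale $\delta$ at the end.

We may assume $n\ge2$. Steps 1 and 3 each use $\lfloor n/2\rfloor$ fresh examples, and Step 2 uses $2n$.

*Step 1: a reference classifier.* This step makes two greedy choices, in the spirit of the star estimator of Audibert (2007). On the first sample, choose $b_1\in\mathcal B$ to be correct as often as possible. Then choose $b_2\in\mathcal B$ to be correct as often as possible on the examples that $b_1$ misses.

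Let $I,I_1,I_2$ index the examples on which $b,b_1,b_2$ are correct, and let $J=I\setminus(I_1\cup I_2)$. The two choices give

$$|I_1\setminus I|\ge|I\setminus I_1|\ge|J|,\qquad |I_2\setminus(I\cup I_1)|\ge|J|.$$

Consequently,

$$|(I_1\cup I_2)\setminus I|\ge2|J|.\tag{4}$$

Let $\mathcal C$ be the partial class obtained by restricting each $s\in\mathcal S$ to the points where it agrees with at least one of two benchmarks, over all pairs of benchmarks. The examples in $I_1\cup I_2$ are realizable by $\mathcal C$.

If $\mathcal C$ shatters $U$, then so does $\mathcal S$. Two benchmarks together cover the all-positive labeling of $U$, and two together cover its all-negative labeling. Hence $U$ is a union of four shattered sets, on each of which two benchmarks are opposite. It follows that $\mathrm{vc}(\mathcal C)\le4D$.

Let $r$ be the compression size given by Fact C, with $r=\infty$ if $D=\infty$. Put

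$$\Lambda=\min\{n,(r+1)\ln(2n)\}+L=\tilde O(\min\{D,n\}+1)+\ln(1/\delta).$$

If the minimum is $n$, let $h_0$ be any total classifier. Otherwise, let $h_0$ be reconstructed from the compression of the examples in $I_1\cup I_2$. Define

$$\beta=P(b\text{ right},\ h_0\text{ wrong}),\qquad\beta'=P(h_0\text{ right},\ b\text{ wrong}).$$

We claim that, with probability at least $1-\delta$,

$$\beta\le\tfrac23\beta'+C\Lambda/n.\tag{5}$$

This is trivial if $\Lambda\ge n$. Otherwise, (4) shows that the empirical frequencies satisfy $\hat\beta'\ge2\hat\beta$. There are $(2n)^{O(r+1)}$ choices of compression indices and bits. For each fixed choice, the reconstructed classifier is independent of the remaining examples, and omitting the compression examples changes the counts by at most $r$. Multiplicative Chernoff bounds and a union bound give

$$\beta\le1.1\hat\beta+C\Lambda/n,\qquad\hat\beta'\le1.1\beta'+C\Lambda/n.$$

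These imply (5).

Condition on the first sample and on (5). For a possibly partial classifier $h$, define $g_h(z)=\ell(h,z)-\ell(h_0,z)$. If $\mathcal L_P(h_0)>\mathcal L_P(b)$, then $\beta>\beta'$, and (5) yields

$$P|g_b|=\beta+\beta'\le C\Lambda/n.\tag{6}$$

*Step 2: reweighted learning.* Put $\eta=\sqrt{L/\Lambda}\le1$. Let $u(z)=1+\eta$ where $h_0$ is correct, and $u(z)=1-\eta$ elsewhere. The function $g_h$ is nonnegative in the first case and nonpositive in the second. Hence, for every $h$,

$$u\,g_h=g_h+\eta|g_h|.\tag{7}$$

Draw $z_1,\dots,z_{2n}$. Accept each independently with probability $u(z_t)/2$, and let $A_t$ indicate acceptance. For $n<t\le2n$, let $h_t$ be the output of the deterministic learner $\mathcal A^*$ on the accepted examples before time $t$. Set

$$\xi_t=A_t\big(g_{h_t}(z_t)-g_b(z_t)\big),\qquad V_t=|g_{h_t}(z_t)|+|g_b(z_t)|,$$

$$\lambda=\eta/12,\qquad\zeta_t=\xi_t-\lambda V_t.$$

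Then $|\xi_t|\le\min\{1,V_t\}$ and $\zeta_t^2\le2V_t$. We use a backward and a forward martingale, following Aden-Ali et al. (2023). All sums below are over $n<t\le2n$.

Let $\mathcal F_t$ be generated by the unordered multiset of the first $t$ pairs $(z_j,A_j)$ and by all later pairs. These $\sigma$-fields decrease with $t$, and $\zeta_t$ is $\mathcal F_{t-1}$-measurable. Exchangeability and (3) give

$$\mathbb E[\xi_t\mid\mathcal F_t]\le\lceil W_{2n}\rceil/t.$$

Since $e^{s-s^2}\le1+s$ for $s\ge-1/2$, we have $e^{\lambda\zeta_t}\le1+\lambda\xi_t$. Iterating conditional expectations gives $\mathbb E\exp(\lambda\sum_t\zeta_t)\le\exp(\lambda\lceil W_{2n}\rceil)$. Thus, with probability at least $1-\delta$,

$$\sum_t\zeta_t\le\lceil W_{2n}\rceil+L/\lambda.\tag{8}$$

Now let $\mathbb E_t$ condition on the pairs before time $t$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,

$$\mathbb E_te^{-\lambda\zeta_t}\le\exp\big(-\lambda\mathbb E_t\zeta_t+2\lambda^2\mathbb E_tV_t\big).$$

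Therefore, with probability at least $1-\delta$,

$$\sum_t\big(\mathbb E_t\xi_t-3\lambda\mathbb E_tV_t\big)\le\sum_t\zeta_t+L/\lambda.\tag{9}$$

By (7),

$$2\,\mathbb E_t\xi_t=Pg_{h_t}+\eta P|g_{h_t}|-Pg_b-\eta P|g_b|.$$

Combine (8) and (9), and average over $t$. Some $t$ satisfies

$$Pg_{h_t}+\frac\eta2P|g_{h_t}|\le Pg_b+\frac{3\eta}2P|g_b|+\frac{2\lceil W_{2n}\rceil}n+\frac{48L}{\eta n}.\tag{10}$$

*Step 3: selection.* On the last sample, choose $\hat h\in\{h_0,h_{n+1},\dots,h_{2n}\}$ to minimize the empirical mean of $g_h+\frac\eta4|g_h|$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, each of these empirical means is within $\frac\eta4P|g_h|+CL/(\eta n)$ of its expectation. On this event, every candidate $h$ satisfies

$$Pg_{\hat h}\le Pg_h+\frac\eta2P|g_h|+\frac{CL}{\eta n}.\tag{11}$$

If $\mathcal L_P(h_0)\le\mathcal L_P(b)$, apply (11) to $h_0$, for which $g_{h_0}=0$. Otherwise, apply it to the candidate in (10) and use (6). In both cases,

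$$\mathcal L_P(\hat h)-\mathcal L_P(b)\le\frac{2\lceil W_{2n}\rceil}n+\frac{C\eta\Lambda}n+\frac{CL}{\eta n}\le\frac{2W_{2n}+C\sqrt{\Lambda L}}n.$$

Substituting the bounds on $\Lambda$ and $L$ completes the proof. ∎
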